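# Neurosymbolic Reasoning Shortcut Awareness from Shuffled Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurosymbolic (NeSy) predictors that treat concepts as independent can rarely express uncertainty over reasoning shortcuts. Predictors that drop this assumption can fail even on tasks without shortcuts. Van Krieken et al. (2025a) concluded that expressive predictors need an architecture suited to the task. We prove that, at the population level, shuffling the data can replace such an architecture. If the objects in each input slot are shuffled across a large batch, then *every* model behaves like an ensemble of disentangled independent models. The required batch size has a sharp exponential threshold, given by the information that the slots share. As a consequence, one convex loss makes any sufficiently expressive model uncertain over exactly the concepts that shortcuts confuse. This holds for every program and every concept distribution, without concept labels or knowledge of the shortcuts.

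## 1. Introduction

A NeSy predictor extracts concepts with a neural network and passes them to a program that computes the label (Manhaeve et al., 2018; Xu et al., 2018). When only labels are supervised, it may learn a *reasoning shortcut* (RS): a wrong reading of the concepts that always gives the right label (Marconato et al., 2023). Marconato et al. (2024) ask for predictors that are *RS-aware*. Such a predictor spreads its probability over the readings that the data cannot separate, and is confident elsewhere.

Van Krieken et al. (2025a) proved that conditionally independent models are RS-aware only in degenerate cases. But expressive models can learn wrong concepts on tasks that independent models solve (Faronius and Zuidberg Dos Martires, 2025). The experiments of van Krieken et al. show both effects. Their combinations of model and loss that exceed 99% concept accuracy on Traffic Lights MNIST are badly calibrated on XOR MNIST. Those that are well calibrated on XOR stay below 89% on Traffic Lights. They leave open how to design expressive predictors that do both. We answer this by changing what the model is shown.

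**Example 1.** Each input is a pair of images of the digits 0 and 1. In XOR MNIST the label says whether the digits differ, so exchanging 0 and 1 is an RS. In Traffic Lights MNIST the label is 0 exactly when both digits are 1. This task has no RS if the images are classified separately. A network that sees both images, however, can answer $(0,0)$ whenever the label is 1.

Now give the network all left images of a batch in random order, and all right images in an independent random order. Ask for one digit per image, and score the answers on the original pairs. If all four digit combinations occur in the batch, any left image may have been paired with any right image. To avoid label errors, the network must be right on all these pairs. On Traffic Lights this leaves only the true digits. On XOR it leaves the true digits and the exchanged ones, and an entropy bonus makes both equally likely.

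In general the slots are dependent, only a small fraction of the concept combinations occur in a batch, and the network can try to reconstruct the pairs. We determine when shuffling still works.

**Contributions.** We **C1)** identify ensembles of disentangled independent models as the largest class that creates no new shortcuts, in the sense of Section 3. Our main result **C2)** is that shuffling forces every model close to this class, above a sharp threshold on the batch size (Section 4). We then **C3)** prove that one convex loss learns an RS-aware predictor on every task, with nearly matching bounds on the batch size (Section 5).

## 2. Background: NeSy predictors, ensembles and awareness

**NeSy predictors.** An input $x=(x_1,\dots,x_k)$ has $k\ge2$ *slots*. Slot $i$ holds an *object* $x_i$ from a standard Borel space $\mathcal X_i$. We write $P$ for the law of $x$, and $P_B$ for its marginal on $B\subseteq[k]$. Each slot has a concept in a set $D$ of size $d\ge2$. A *predictor* is a conditional distribution $p(c\mid x)$ on $D^k$, and a program $\beta$ maps $D^k$ to labels. With $c\sim p(\cdot\mid x)$ and true label $y$, define
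$$
\mathrm{err}(p)=\Pr(\beta(c)\ne y),\qquad H(p)=\mathbb E_x H(p(\cdot\mid x)),\qquad \Delta(p,p')=\mathbb E_x\,\mathrm{TV}\big(p(\cdot\mid x),p'(\cdot\mid x)\big).
$$
The divergence $\mathrm{KL}(p\|p')$ is also averaged over $x$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Independence and ensembles.** A predictor is independent and disentangled if it has the form $\prod_i p_i(c_i\mid x_i)$. We do not require slots to share weights. An *extractor* is a deterministic predictor of this form, $g(x)=(g_1(x_1),\dots,g_k(x_k))$.

**Definition 2.** An *ensemble* is a predictor $p(c\mid x)=\int\prod_i p_i(c_i\mid x_i,z)\,\pi(dz)$, where $\pi$ does not depend on $x$. We write $\mathcal E$ for the class of ensembles and $\Delta(p,\mathcal E)=\inf_{p'\in\mathcal E}\Delta(p,p')$.

Absorbing the sampling noise into $z$ shows that ensembles are exactly the mixtures of extractors.

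**Formal problem setup.** We use three assumptions on the data. Section 4 needs none of them.

- **A1.** Each object $x_i$ determines its true concept $c_i^*$.
- **A2.** The label is $y=\beta(c^*)$.
- **A3.** Given $c^*$, the objects are independent, and the law of $x_i$ depends only on $c_i^*$.

A1 and A2 adapt the assumptions of Marconato et al. (2023) to slots. A3 says that the styles of the objects are independent, as in the MNIST tasks. We relax it in Theorem 13. The law of $c^*$ is arbitrary and may have any support.

**Reasoning shortcuts.** A *slotwise map* is a tuple $\alpha=(\alpha_1,\dots,\alpha_k)$ of functions $D\to D$. It defines the predictor that outputs $\alpha(c^*)$.

**Definition 3.** The set $\mathcal A$ of *concept remappings* consists of the slotwise maps with $\mathrm{err}(\alpha)=0$. An RS is a remapping that differs from the identity on the support of $c^*$. The *confusion set* of $c^*$ is $\mathcal V_{c^*}=\{\alpha(c^*):\alpha\in\mathcal A\}$. An *RS mixture* is a convex combination of the predictors defined by $\mathcal A$. A task has *margin* $\gamma\in(0,1]$ if $\mathrm{err}(\alpha)\ge\gamma$ for all $\alpha\notin\mathcal A$.

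Every task has a positive margin, because there are finitely many slotwise maps.

**Reasoning shortcut awareness.** Following Marconato et al. (2024), our target is the RS mixture $r^*$ of maximum entropy. It is unique by strict concavity. Its support at $x$ is exactly $\mathcal V_{c^*}$, and it minimises the worst-case concept log-loss over $\mathcal A$ (Appendix A.4; see Grünwald and Dawid, 2004).

BEARS (Marconato et al., 2024) pursues this target with an explicit ensemble. Zhapa-Camacho and Hoehndorf (2026) obtain it by averaging when the remappings form a known group. Neurosymbolic diffusion models (van Krieken et al., 2025b) improve awareness empirically. We want a guarantee that needs neither a particular architecture nor a description of $\mathcal A$.

## 3. Which expressive models are safe?

### 3.1 Losses on single examples do not suffice

The semantic loss, its entropy-regularised version and the uniform-KL loss of van Krieken et al. (2025a) all have the form $\mathbb E\,\psi(p(\cdot\mid x),y)$. Under A1 and A2, an unrestricted model can minimise such a loss separately for each $x$, with an answer that depends only on $y$. On Traffic Lights with uniform concepts, that answer has the right concept vector with probability at most $1/2$. Something other than the choice of $\psi$ must therefore restrict the predictor.

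### 3.2 Can we go beyond ensembles?

Ensembles contain every RS mixture, so they are completely RS-aware in the sense of van Krieken et al. (2025a). They also create no new shortcuts. All proofs are in Appendix A.

**Proposition 4.** *Under A1–A3, every ensemble $p$ satisfies $\Pr(c\notin\mathcal V_{c^*})\le\mathrm{err}(p)/\gamma$.*

Any departure from ensembles can be amplified into a complete failure of this guarantee. The argument is a repeated Bell test (Bell, 1964), with ensembles in the role of local hidden variable models.

**Theorem 5.** *Let $K$ be a conditional distribution from $D^k$ to $D^k$ that is not a mixture of slotwise maps, and let $\varepsilon>0$. There is a task satisfying A1–A3, with no RS and margin $1/d^2$, on which some predictor has label error at most $\varepsilon$ and gets every concept wrong. The predictor consists of independent copies of $K$, followed by processing within each slot.*

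So a model class that allows these two operations is safe only if all such $K$ in it are ensembles. This seems to force a specific architecture on us. The next section shows that it does not.

## 4. Shuffling turns every model into an ensemble

A batch $x^1,\dots,x^t$ is a table of objects with $t$ rows and $k$ columns.

**Definition 6.** A *batch model* is any randomised map from such tables to $t\times k$ tables of concept values. To *shuffle* it, we permute the columns by independent uniform permutations, run the model, and undo the permutations on its output. This gives rows $\hat c^1,\dots,\hat c^t$. The *induced predictor* is
$$
p(c\mid x)=\Pr(\hat c^1=c\mid x^1=x),
$$
where the other rows are independent draws from $P$. We write $\mathcal S_t$ for the class of all induced predictors.

The model may be autoregressive, a diffusion model, or an unbounded computation that knows $P$. The class $\mathcal S_t$ is convex, and $\mathcal S_1$ contains all predictors. Also $\mathcal E\subseteq\mathcal S_t$, since a batch model can draw one extractor and apply it to every object.

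How much the shuffle hides depends on how easily objects can be linked to each other. Assume that $P$ has a density with respect to $\bigotimes_iP_i$. Let $f_B$ be the density of $P_B$ with respect to $\bigotimes_{i\in B}P_i$, and define the *linkage*
$$
\ell(x)=\max_{B\subseteq[k],\ |B|\ge2} f_B(x_B)^{1/(|B|-1)}.
$$

**Theorem 7 (Main theorem).** *For all $t\ge1$, all $s\ge1$ and every $p\in\mathcal S_t$,*
$$
\Delta(p,\mathcal E)\le C\left(\sqrt{k\,P(\ell>s)}+k^3\sqrt d\,\Big(\frac st\Big)^{1/4}\right).
$$
*In particular, $\sup_{p\in\mathcal S_t}\Delta(p,\mathcal E)\to0$ as $t\to\infty$.*

The bound does not involve the program, the loss, the model or the dimension of the objects. Under A1 and A3, $\ell(x)$ is at most the largest reciprocal marginal probability of a value $c_i^*$. Then $P(\ell>s)\le kd/s$, and batches of polynomial size suffice.

For batches smaller than the linkage, a model can reassemble part of each example.

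**Theorem 8.** *Let $|B|\ge2$ and $\tau\ge t$, and let*
$$
T=\{x_B:\ f_B>\tau^{|B|-1},\ \text{and } f_A\le\tau^{|A|-1}\text{ for all }\emptyset\ne A\subsetneq B\}.
$$
*For every conditional distribution $K(c_B\mid x_B)$, some $p\in\mathcal S_t$ has a marginal on $B$ within distance $1-P_B(T)+k^{k+1}t/\tau$ of $K$.*

For high-dimensional objects the two bounds meet. Let $Q$ be a law on $k$ slots. Write $\mathrm{TC}(B)=\mathrm{KL}(Q_B\|\bigotimes_{i\in B}Q_i)$ for its total correlation on $B$, and assume $\mathrm{TC}([k])<\infty$.

**Corollary 9 (Sharp threshold).** *Let $P=Q^{\otimes N}$, so that each object has $N$ coordinates, and set*
$$
R=\max_{|B|\ge2}\frac{\mathrm{TC}(B)}{|B|-1}.
$$
*Fix $\eta>0$ and an inclusion-minimal maximiser $B$, and let $N\to\infty$.*

1. *If $t\ge e^{N(R+\eta)}$, then $\sup_{p\in\mathcal S_t}\Delta(p,\mathcal E)\to0$.*
2. *If $t\le e^{N(R-\eta)}$, then $\mathcal S_t$ realises every $K(c_B\mid x_B)$ up to vanishing error. If some $x_i$ with $i\in B$ does not determine $x_B$, then $\liminf\sup_{p\in\mathcal S_t}\Delta(p,\mathcal E)\ge1/2$.*

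**Example 10.** With two slots, the threshold is the exponential of the mutual information between the objects. Next take three random $N$-bit strings whose bitwise XOR is zero. Any two are independent, and any two determine the third. The threshold is $2^{N/2}$.

The proof of Theorem 7 has two steps. First, the posterior location of a true example in the shuffled table is nearly proportional to its density alone. The constraint that the other objects must also form examples adds almost nothing. Second, on a random sample of objects, no assignment of concepts does much better than an extractor.

**Earlier work.** For independent slots, a bound of this kind follows from subsampling theorems for dense constraint problems and free games (Alon et al., 2003; Aaronson et al., 2014; see also Bernasconi et al., 2026). Theorem 7 covers dependent slots, where the table itself carries information about the pairing, and it holds down to the threshold. Our second step adapts the greedy sampling method of Goldreich et al. (1998) and Barak et al. (2011). The exponent $|B|-1$ is familiar from sparse transference (Conlon and Gowers, 2016). The first step concerns *broken samples* (Jiao et al., 2025), and is related to limit theorems for random matchings under a fixed two-slot law (Harchaoui et al., 2024). Theorem 8 uses threshold decoding, as in database alignment (Dai et al., 2019).

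Compound decision theory compares permutation-invariant and separable rules for one column of observations (Hannan and Robbins, 1955; Han and Niles-Weed, 2024). De Finetti theorems for conditional distributions assume that outputs do not signal the other inputs (Christandl and Toner, 2009; Brandão and Harrow, 2013), whereas our models are unrestricted. Hiding a question among decoys goes back to Feige and Kilian (2000). Kim and Mnih (2018) shuffle latent coordinates across a batch for a different purpose, namely to enforce independence.

## 5. Loss design and batch size

We train a shuffled batch model by minimising the convex loss
$$
\mathcal L_\lambda(p)=\lambda\,\mathrm{err}(p)-H(p)
$$
of its induced predictor. Equivalently,
$$
\mathcal L_\lambda(p)=\max_r\ \mathbb E\big[\lambda\,\mathbf 1[\beta(\hat c^1)\ne y^1]+\ln r(\hat c^1\mid x^1)\big],
$$
and the maximum is attained at $r=p$. The batch model therefore only has to produce samples. The auxiliary model $r$ is an ordinary predictor, fitted to these samples by maximum likelihood. It can be used on single examples at test time.

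**Theorem 11.** *Assume A1–A3 and margin $\gamma$. For $\varepsilon\in(0,1)$, put $\eta=\varepsilon^2/16$, $\Lambda=k\ln d+\ln(1/\eta)$ and $M=kd\ln d$. Suppose that*
$$
\lambda\ge\frac{4\Lambda}{\gamma},\qquad t\ge\max\left\{\frac8\gamma\Big(M+\ln\frac{2\Lambda}\eta\Big),\ \frac{2M\Lambda^2}{\eta^2}\right\}.
$$
*Then every $p\in\mathcal S_t$ with $\mathcal L_\lambda(p)\le\mathcal L_\lambda(r^*)+\eta$ satisfies $\Delta(p,r^*)\le\varepsilon$. The same holds with the semantic loss $-\mathbb E\ln p(y\mid x)$ in place of $\mathrm{err}$.*

This applies to the near-minimisers in any model class that can represent $r^*$, however much else it can represent. The same loss thus recovers the true concepts on Traffic Lights and the equal mixture on XOR. The batch size is polynomial in $k$, $d$, $1/\gamma$ and $1/\varepsilon$, although there may be $d^k$ concept combinations and exponentially many RSs.

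For small margins the first bound on $t$ dominates. For fixed $\varepsilon$, it is optimal up to a constant for Boolean concepts, and up to $O(\ln d)$ in general.

**Theorem 12.** *Let $k\ge38$, $d\ge2$ and $0<\gamma\le1/(d+4)$. There is a task satisfying A1–A3, with no RS and margin $\gamma$, such that the following holds for all $t\le kd/(1200\gamma)$. Some $p\in\mathcal S_t$ has zero label error and $\Delta(p,r^*)\ge1/2$. In particular, $\mathcal L_\lambda(p)\le\mathcal L_\lambda(r^*)$ for every $\lambda$.*

Objects in one example often have correlated styles, such as handwriting or lighting. Theorem 7 gives awareness in that case too.

**Theorem 13.** *Assume A1 and A2, and that $P$ has the same null sets as some law satisfying A3. There is a predictor $r$, whose support at almost every $x$ is exactly $\mathcal V_{c^*}$, with the following property. For every $\varepsilon>0$, every sufficiently large $\lambda$ and every $t\ge t_0(\varepsilon,\lambda,P)$, each $p\in\mathcal S_t$ with $\mathcal L_\lambda(p)\le\inf_{\mathcal E}\mathcal L_\lambda+\varepsilon^2/16$ satisfies $\Delta(p,r)\le\varepsilon$.*

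## 6. Conclusion

An expressive NeSy predictor that creates no new shortcuts has to behave like an ensemble of disentangled independent models. One can build this into the architecture, by processing the slots separately with a shared random seed. We proved that shuffling enforces the same behaviour for every architecture, and we located the batch size at which this happens. One loss then gives RS-awareness on all tasks in our setting.

Our results concern population losses. They do not show that gradient descent finds a minimiser, and on a finite training set a large model could memorise the pairs. The slots must be given. Corollary 9 also shows that shuffling is impractical when the objects of an example share much information. Experiments, weight sharing between slots and the optimal rate in Theorem 7 are left for future work.

## Appendix A. Proofs

A shuffled batch model is *equivariant*: permuting the objects within each column permutes the law of its output in the same way. This is the only property of shuffling that we use. For a table $x$ and $J=(j_1,\dots,j_k)$, we write $x^J=(x_1^{j_1},\dots,x_k^{j_k})$.

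### A.1 Safe models

**Proof of Proposition 4.** Both sides are linear in $p$, so consider an extractor $g$. Draw each $\alpha_i(v)$ independently from the law of $g_i(x_i)$ given $c_i^*=v$, choosing arbitrarily if $v$ never occurs. Take $\alpha$ independent of $c^*$. By A3, $(c^*,g(x))$ and $(c^*,\alpha(c^*))$ have the same law. Hence
$$
\mathrm{err}(g)\ge\gamma\Pr(\alpha\notin\mathcal A)\ge\gamma\Pr(g(x)\notin\mathcal V_{c^*}).\qquad\blacksquare
$$

**Proof of Theorem 5.** Separate $K$ from the convex hull of the slotwise maps. This gives $V:D^k\times D^k\to[0,1]$, a number $\tau$ and $\eta>0$ such that, for uniform $c$,
$$
\mathbb E_{c,\ o\sim K(\cdot\mid c)}V(c,o)\ge\tau+\eta,\qquad \mathbb E_c V(c,\alpha(c))\le\tau-\eta\quad\text{for all slotwise }\alpha.
$$
The task has $n$ blocks of $k$ slots. Its concept values are the *plain* values $v\in D$ and the *pairs* $(v,o)\in D^2$. In both cases we call $v$ the first component. True concepts are plain, uniform and independent, and $x=c^*$.

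The program returns the vector of first components if all values are plain. It does the same if all values are pairs and the average of $V$ over the blocks is at least $\tau$. Otherwise it returns $\bot$.

Apply $K$ to each block, and in each slot output the pair formed by its input and output. Every concept is wrong. By Hoeffding's inequality the label error is at most $e^{-2n\eta^2}$. Choose $n$ so that this is at most $\min(\varepsilon,1/2)$.

Now let a slotwise map have error below $1/d^2$. It preserves the first component of every plain value, since otherwise its error is at least $1/d$. It cannot send some plain values to plain values and others to pairs. Indeed, two such values could be chosen in different slots, and they would produce $\bot$ with probability at least $1/d^2$. If it sends all plain values to pairs, Hoeffding's inequality gives error at least $1-e^{-2n\eta^2}\ge1/2$. So it is the identity on the support. $\blacksquare$

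### A.2 The main theorem

Let $\mu=\bigotimes_i\mu_i$ be a product probability measure and $s\ge1$. For a function $w\ge0$, let $w_B$ be its integral over the coordinates outside $B$. We call $w$ *$s$-spread* if $w_B\le s^{|B|-1}$ almost everywhere for all nonempty $B$. Then $\int w\,d\mu\le1$ and $\int w_B^2\,d\mu\le s^{|B|-1}$.

The first lemma compares a true example with a tuple assembled from different examples.

**Lemma 14.** *Let $w$ be $s$-spread with $\int w\,d\mu=1-\delta$ and $k\delta\le1/8$. Put $u=w/(1-\delta)$ and $J_0=(1,2,\dots,k)$. For every integer $N\ge k^2s$ there is an $n\in(N,2N]$ with the following property. For every equivariant model on $n$ independent rows with density $u$, and every $V(x,c)\in[0,1]$,*
$$
\mathbb E\,V(x^1,\hat c^1)\le\mathbb E\big[u(x^{J_0})V(x^{J_0},\hat c^{J_0})\big]+C\big(\sqrt{k\delta}+k(s/N)^{1/4}\big).
$$

**Proof.** *Step 1: total weight.* For any $n\ge1$, let $\rho_n=\mathbb E\,n^{-k}\sum_{J\in[n]^k}u(x^J)$. Group the tuples $J$ by the partition $\Pi$ of $[k]$ into blocks of equal indices. There are at most $n^{|\Pi|}$ tuples with partition $\Pi$, and each has
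$$
\mathbb E\,u(x^J)=\int u\prod_{B\in\Pi}u_B\,d\mu\le(1-\delta)^{-k}s^{k-|\Pi|}.
$$
Also $\sum_\Pi\theta^{k-|\Pi|}\le(1+k\theta)^k$ for $\theta\ge0$, because each element starts a block or joins one of at most $k$ earlier blocks. Therefore
$$
\rho_n\le(1-\delta)^{-k}(1+ks/n)^k.\tag{1}
$$
Tuples with a repeated index contribute at most $(1-\delta)^{-k}((1+ks/n)^k-1)$. For $n\ge N$ this is at most $Ck^2s/N$.

*Step 2: the posterior.* Shuffle the columns afresh to obtain a table $Y$. Let $J^*$ list the new positions of the objects of row 1. Let $\Phi_n$ be the density of $Y$ with respect to $\mu^{\otimes n}$, with $\Phi_0=1$. Write $Y^{-J}$ for the table with the positions $J$ deleted. The joint density of $(J^*,Y)$ is $n^{-k}u(Y^J)\Phi_{n-1}(Y^{-J})$. So the posterior of $J^*$ is
$$
\pi(J)=a(J)\,\frac{\Phi_{n-1}(Y^{-J})}{\Phi_n(Y)},\qquad a(J)=n^{-k}u(Y^J).
$$
Put $Z_n=a(J^*)/\pi(J^*)$ and $I_n=\mathbb E\ln\Phi_n(Y)$. The number $I_n$ is a KL divergence, so it is nonnegative. It is finite because $u$ is bounded. Since $Y^{-J^*}$ has density $\Phi_{n-1}$,
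$$
\mathbb EZ_n\le\rho_n,\qquad \mathbb E\ln Z_n=I_n-I_{n-1}.
$$

*Step 3: telescoping.* By Jensen's inequality, (1) and $\ln(1+\theta)\le\sqrt\theta$,
$$
I_n-I_{n-1}\le2k\delta+k\sqrt{ks/n}.
$$
Summing over $n\le N$ gives $I_N/N\le2k\delta+2k^{3/2}\sqrt{s/N}$. Since $I_{2N}\ge0$, some $n\in(N,2N]$ has $I_{n-1}-I_n\le I_N/N$. Fix this $n$. By (1), $\rho_n-1\le C(k\delta+k^2s/N)$. The inequality $\frac12(1-z)_+^2\le z-1-\ln z$ now yields
$$
\mathbb E(1-Z_n)_+\le\sqrt{2(\rho_n-1+I_N/N)}\le C\big(\sqrt{k\delta}+k(s/N)^{1/4}\big).\tag{2}
$$

*Step 4: comparison.* Let $\hat Y$ be the output table, shuffled along with $Y$. By equivariance, $\hat Y$ and $J^*$ are independent given $Y$. Since $\mathbb E\sum_J(\pi(J)-a(J))_+=\mathbb E(1-Z_n)_+$,
$$
\mathbb E\,V(x^1,\hat c^1)=\mathbb E\sum_J\pi(J)V(Y^J,\hat Y^J)\le\mathbb E\,n^{-k}\sum_Ju(x^J)V(x^J,\hat c^J)+\mathbb E(1-Z_n)_+ .
$$
Here we used that a sum over all $J$ is unchanged by the shuffle. The rows are exchangeable, so every term with distinct indices has the same expectation as the term $J_0$. The other terms contribute at most $Ck^2s/N\le Ck(s/N)^{1/4}$. Together with (2), this proves the lemma. $\blacksquare$

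The second lemma replaces an arbitrary assignment by an extractor.

**Lemma 15.** *Let $w$ be $s$-spread, $0\le F(x,c)\le w(x)$ and $n\ge k^2s$. Draw $z_i^j\sim\mu_i$ independently for $i\in[k]$ and $j\in[n]$. For a table $a$ of concept values, put $U(a)=n^{-k}\sum_JF(z^J,a^J)$. Then*
$$
\mathbb E\max_aU(a)\le\sup_{g}\int F(x,g(x))\,d\mu+Ck^2\sqrt d\,(s/n)^{1/4},
$$
*where $g$ ranges over extractors.*

**Proof.** We use the following variance bound. Let $G$ be a bounded function of independent variables $\xi_1,\dots,\xi_r$. Let $\bar G$ be its average over the grid formed by $m$ independent copies of each variable. Then
$$
\operatorname{Var}\bar G\le\sum_{\emptyset\ne A\subseteq[r]}m^{-|A|}\,\mathbb E\big(\mathbb E[G\mid\xi_A]\big)^2.\tag{3}
$$
Indeed, two terms that share exactly the coordinates $A$ have covariance $\operatorname{Var}\mathbb E[G\mid\xi_A]$, and such pairs form a fraction at most $m^{-|A|}$ of all pairs. Including $A=\emptyset$ in the sum bounds $\mathbb E\bar G^2$.

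*Step 1: greedy replacement.* Set $m=\lceil\sqrt{ns}\rceil$, so that $ks\le m\le2\sqrt{ns}$. Start with a maximising table $a$ and process the slots $i=1,\dots,k$ in turn.

For $\xi\in\mathcal X_i$ and $v\in D$, let $S(\xi,v)$ be the average of $F$ with $(\xi,v)$ in slot $i$, over all $n^{k-1}$ choices of objects in the other slots with their current values. Draw $m$ fresh uniform indices, with replacement, in each other slot. Let $\hat S(\xi,v)$ be the same average over the grid of these indices. Let $g_i(\xi)$ maximise $\hat S(\xi,\cdot)$, with a fixed rule for ties, and replace each $a_i^j$ by $g_i(z_i^j)$. This lowers $U$ by at most
$$
\frac2n\sum_j\max_v|\hat S(z_i^j,v)-S(z_i^j,v)|.
$$

Let $\hat w_B$ denote the average of $w(z^J)$ over the indices outside $B$, with the indices in $B$ fixed. By the second-moment form of (3),
$$
\mathbb E\hat w_B^2\le\sum_{A\subseteq[k]\setminus B}n^{-|A|}s^{|B|+|A|-1}\le s^{|B|-1}(1+s/n)^k\le e\,s^{|B|-1}.
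$$
Now apply (3) to the fresh indices, given $z$ and the current table. As $0\le F\le w$, the conditional means in (3) are bounded by $\hat w_{A\cup\{i\}}$. Thus
$$
\mathbb E\big(\hat S(z_i^j,v)-S(z_i^j,v)\big)^2\le e\sum_{\emptyset\ne A\subseteq[k]\setminus\{i\}}(s/m)^{|A|}\le Cks/m .
$$
The expected loss over all $k$ stages is at most $Ck\sqrt{dks/m}$, which is within the claimed error.

*Step 2: a small class of extractors.* The final table is given by an extractor $g$. Let $\mathcal G$ contain all extractors that the rule produces when the concept values at the sampled indices are chosen arbitrarily at each stage. Then $g\in\mathcal G$ and $|\mathcal G|\le d^{k^2m}$. The class $\mathcal G$ depends only on the sampled indices and the objects at them.

Replace those objects by fresh copies. The new table $z'$ has the law of $z$ and is independent of $\mathcal G$. For all extractors at once, the replacement lowers $U$ by at most $n^{-k}\sum w(z^J)$, summed over the tuples that contain a sampled index. This has expectation at most $k^2m/n$.

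*Step 3: uniform convergence.* Let $U_i(g)$ be the integral of $F(x,g(x))$ against the empirical measures of $z'$ in slots $1,\dots,i$, and against $\mu$ in the other slots. Condition on $\mathcal G$ and the first $i-1$ columns. Then
$$
U_i(g)-U_{i-1}(g)=\frac1n\sum_jh_g(z_i'^{\,j})-\int h_g\,d\mu_i,
$$
where $h_g$ is the integral over all slots except $i$. We have $0\le h_g\le h$, where $h$ is the corresponding integral of $w$.

Hoeffding's maximal inequality for the functions $\min(h_g,2)$ gives
$$
\mathbb E\max_{g\in\mathcal G}\big(U_i(g)-U_{i-1}(g)\big)\le\sqrt{2\ln|\mathcal G|/n}+\mathbb E\int(h-2)_+\,d\mu_i .
$$
The mean of $h(\xi)$ is $w_{\{i\}}(\xi)\le1$, so $(h-2)_+\le(h-w_{\{i\}})^2$. By (3), the last term is at most $(1+s/n)^k-1\le2ks/n$.

Summing over $i$, Steps 2 and 3 cost at most
$$
k^2m/n+k^2\sqrt{2m\ln d/n}+2k^2s/n\le Ck^2\sqrt d\,(s/n)^{1/4}.
$$
Since $U_0(g)=\int F(x,g(x))\,d\mu$, the lemma follows. $\blacksquare$

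**Proof of Theorem 7.** Put $\delta=P(\ell>s)$. We may assume $k\delta\le1/8$ and $t\ge8k^3s$, since the bound is trivial otherwise.

The class $\mathcal E$ is convex in $L^1(P;\mathbb R^{D^k})$. By the Hahn–Banach theorem, there is a function $V(x,c)\in[0,1]$ with
$$
\Delta(p,\mathcal E)\le\mathbb E\,V(x^1,\hat c^1)-\mathrm{val},\qquad\mathrm{val}=\sup_g\mathbb E_PV(x,g(x)).
$$

Let $\mu=\bigotimes_iP_i$ and $w=f_{[k]}\mathbf 1[\ell\le s]$. Then $w_B\le f_B\mathbf 1[f_B\le s^{|B|-1}]$, so $w$ is $s$-spread. Take $u$ and $n$ from Lemma 14 with $N=\lfloor t/4\rfloor$.

Call a row *good* if $\ell\le s$. By Markov's inequality, with probability at least $1-3\delta$, row 1 and at least $n-1$ other rows are good. Condition on any such pattern of good rows, and select the first $n$ of them. They are independent with density $u$. Treating the other rows as internal randomness, we obtain an equivariant model on the selected rows. Lemma 14 applies to it.

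It remains to bound the term at $J_0$. Choose disjoint sets $T_1,\dots,T_k$ of $n'=\lfloor n/k\rfloor$ selected rows each. Note that $n'\ge t/(8k)\ge k^2s$. By exchangeability, the term at $J_0$ equals the expected average of $u(x^J)V(x^J,\hat c^J)$ over $J\in T_1\times\dots\times T_k$.

The objects $x_i^j$ with $j\in T_i$ are independent, with laws $\mu_i'=u_{\{i\}}\mu_i\le\mu_i/(1-\delta)$. Hence $w'=(1-\delta)^ku$ is $s$-spread for $\mu'=\bigotimes_i\mu_i'$. Moreover, $\int w'(x)V(x,g(x))\,d\mu'\le\mathrm{val}/(1-\delta)$ for every $g$. Lemma 15 with $F=w'V$ bounds the term at $J_0$ by
$$
(1-\delta)^{-k}\left(\frac{\mathrm{val}}{1-\delta}+Ck^2\sqrt d\,(s/n')^{1/4}\right)\le\mathrm{val}+Ck\delta+Ck^3\sqrt d\,(s/t)^{1/4}.
$$
Adding $3\delta$ and the error in Lemma 14 proves the bound. For the limit, take $s=\sqrt t$ and use that $\ell$ is finite almost surely. $\blacksquare$

### A.3 The threshold

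**Proof of Theorem 8.** The model lists all tuples of positions, one from each column in $B$, whose objects lie in $T$. It applies $K$ to each listed tuple that shares no position with another listed tuple. All other objects receive a default value. This rule is equivariant, so shuffling does not change it.

Row 1 is treated correctly unless $x_B^1\notin T$, or some other listed tuple $J$ contains the index 1. Such a $J$ partitions $B$ into $r\ge2$ blocks $A$ of equal indices. With $\mu_B=\bigotimes_{i\in B}P_i$, the definition of $T$ gives
$$
\Pr(x^J\in T)=\int_T\prod_Af_A\,d\mu_B\le\tau^{|B|-r}\mu_B(T)\le\tau^{1-r}.
$$
There are at most $k^k$ partitions, each with at most $rt^{r-1}$ such tuples. A union bound finishes the proof. $\blacksquare$

**Proof of Corollary 9.** By the law of large numbers, $N^{-1}\ln f_A\to\mathrm{TC}(A)$ in probability for every $A$. Part 1 follows from Theorem 7 with $s=e^{N(R+\eta/2)}$.

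For part 2, choose $\eta'\in(0,\eta)$ so that $\mathrm{TC}(A)/(|A|-1)<R-\eta'$ for all $A\subsetneq B$ with $|A|\ge2$. This is possible by minimality of $B$. With $\tau=e^{N(R-\eta')}$ we have $P_B(T)\to1$ and $t/\tau\to0$, so Theorem 8 applies.

If $x_i$ does not determine $x_B$ under $Q$, some bit $b(x_B)$ has $\kappa=\mathbb E\,|\mathbb E[(-1)^b\mid x_i]|<1$. Let $K$ output in slot $i$ the parity of this bit over the $N$ coordinates. In an ensemble, the marginal of $c_i$ depends only on $x_i$. It therefore equals this parity with probability at most $(1+\kappa^N)/2$. $\blacksquare$

### A.4 Learning with independent styles

We first record two facts. Let $p'$ be an RS mixture. The derivative of $H$ at $r^*$ in the direction of $p'$ is nonpositive, which means
$$
\mathbb E_x\,\mathbb E_{c\sim p'(\cdot\mid x)}\ln\frac1{r^*(c\mid x)}\le H(r^*),\qquad\text{equivalently}\qquad\mathrm{KL}(p'\|r^*)\le H(r^*)-H(p').\tag{4}
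$$
So $r^*$ is positive on the whole confusion set, and its log-loss against any remapping is at most $H(r^*)$. No predictor has a smaller worst case, because its log-loss against the mixture $r^*$ is at least $H(r^*)$.

Next, let $p,p'$ be any predictors, $\theta=\Delta(p,p')$ and $\eta\in(0,1)$. A maximal coupling and Fano's inequality give
$$
|H(p)-H(p')|\le\theta k\ln d+\theta\ln(e/\theta)\le\theta\big(k\ln d+\ln(1/\eta)\big)+\eta.\tag{5}
$$

**Proof of Theorem 11.** *Step 1: extracting a slotwise map.* Run the shuffled model on a batch with true concepts $c^{*1},\dots,c^{*t}$. For each slot $i$ and value $v$, independently pick a uniform object in column $i$ with true concept $v$. Let $\alpha_i(v)$ be the output for that object, or $v$ if there is none.

Condition on the true concepts. By A3 and equivariance, the law of the output is invariant under permutations, within each column, of objects with the same concept. Hence, for every $j$, the pair $(c^{*j},\alpha(c^{*j}))$ has the law of $(c^{*1},\hat c^1)$. In particular, the expected empirical error of $\alpha$ on the batch is $\mathrm{err}(p)$.

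There are $e^M$ slotwise maps. By the Chernoff bound, a fixed map outside $\mathcal A$ has empirical error below $\gamma/2$ with probability at most $e^{-t\gamma/8}$. A union bound and Markov's inequality give
$$
\Pr(\alpha\notin\mathcal A)\le2\,\mathrm{err}(p)/\gamma+e^{M-t\gamma/8}.
$$

*Step 2: a nearby RS mixture.* The rows are independent, so $\sum_jI(c^{*j};\alpha)\le M$. Some $j$ therefore has $I(c^{*j};\alpha)\le M/t$, as in Bu et al. (2020). By Pinsker's inequality, the law of $(c^{*j},\alpha)$ is within $\sqrt{M/(2t)}$ of the product of its marginals.

Let $\tilde p$ be the average of $p(\cdot\mid x)$ given $c^*$. Let $p'$ be the RS mixture obtained from the law of $\alpha$ by replacing maps outside $\mathcal A$ with the identity. By the choice of $t$,
$$
\Delta(\tilde p,p')\le\frac{2\,\mathrm{err}(p)}\gamma+e^{M-t\gamma/8}+\sqrt{\frac M{2t}}\le\frac{2\,\mathrm{err}(p)}\gamma+\frac\eta\Lambda.\tag{6}
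$$

*Step 3: using the loss.* Both label losses vanish at $r^*$ and are at least $\mathrm{err}(p)$ at $p$. So $\lambda\,\mathrm{err}(p)\le H(p)-H(r^*)+\eta$. Also $H(p)=H(\tilde p)-\mathrm{KL}(p\|\tilde p)$. Applying (4), (5) and (6) gives
$$
\lambda\,\mathrm{err}(p)+\mathrm{KL}(p\|\tilde p)+\mathrm{KL}(p'\|r^*)\le2\Lambda\,\mathrm{err}(p)/\gamma+3\eta.
$$
Since $\lambda\ge2(\Lambda+1)/\gamma$,
$$
2\,\mathrm{err}(p)/\gamma+\mathrm{KL}(p\|\tilde p)+\mathrm{KL}(p'\|r^*)\le3\eta.
$$
Pinsker's inequality gives $\Delta(p,\tilde p)+\Delta(p',r^*)\le\sqrt{3\eta}$, and (6) gives $\Delta(\tilde p,p')\le4\eta$. The sum is at most $\varepsilon$. $\blacksquare$

**Proof of Theorem 12.** The idea is to build a system of equations that is far from solvable, although the equations seen in a small batch are solvable. Let $D=\{0,\dots,d-1\}$, $b=\lfloor(k-2)/18\rfloor$ and $m=b(d-1)$. Then $m\ge\max(2,kd/72)$. Take a bipartite multigraph with $m$ vertices on each side and $16m$ edges. Choose the endpoints $l_e,r_e$ and a bit $\sigma_e$ for each edge independently and uniformly. Edge $e$ carries the equation $\xi(l_e)+\xi(r_e)=\sigma_e$ modulo 2.

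*The task.* A register of $b$ slots encodes one of $m$ items by holding exactly one nonzero value. We use a left and a right register of $b$ slots each, an edge register of $16b$ slots, and one flag slot. At least one spare slot remains. Let $x=c^*$, with the flag always 0.

- With probability $4\gamma$, we draw a uniform edge $e$. The registers encode $l_e$, $r_e$ and $e$, and the spare slots hold 0.
- Otherwise we draw a *constant example*: all slots but the flag hold the same uniform $v\in D$. Each constant example has probability at least $\gamma$.

The edge register and the spare slots together identify a support point. Given $c$, the program finds the support point $c^\circ$ that agrees with $c$ on these slots, and returns $\bot$ if there is none. It returns the label $c^\circ$ in three cases:

1. $c=c^\circ$.
2. The flag is nonzero and $c^\circ$ is constant.
3. The flag is nonzero, $c^\circ$ encodes $e$, and the values in the left and right registers sum to $\sigma_e$ modulo 2.

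In all other cases it returns $\bot$.

*Choosing the graph.* By Hoeffding's inequality and a union bound, except with probability $4^me^{-2m}<0.3$, every assignment $\xi$ violates at least a quarter of the equations.

Let $t_0=\lfloor m/(16\gamma)\rfloor$. Any $j$ given edges all appear in a batch of size $t_0$ with probability at most $(\gamma t_0/(4m))^j$. So the expected number of cycles among the edges of the batch is at most
$$
\sum_{j\ge1}m^{2j}(16m)^{2j}m^{-4j}\Big(\frac{\gamma t_0}{4m}\Big)^{2j}\le\sum_{j\ge1}16^{-j}=\frac1{15}.
$$
By Markov's inequality, except with probability $2/15$ over the graph, the batch forms a forest with probability at least $1/2$. Fix a graph and bits with both properties. The second property persists for all $t\le t_0$, which covers the stated range.

*The margin.* Suppose that a slotwise map keeps the flag at 0. If it changes a value in any other slot, it fails on a constant example. Otherwise it is the identity on the support. Now suppose that it makes the flag nonzero. The parities of its left and right registers are functions of $l_e$ and $r_e$ respectively. So it fails on a quarter of the edges and has error at least $\gamma$. The task thus has margin $\gamma$ and no RS, and $r^*$ is the ground truth.

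*The batch model.* A spare column reveals how many constant examples of each nonzero value are in the batch. Subtracting these counts in the edge register reveals which edges are present.

If their equations have a solution $\xi$, the model sets every flag to 1. It replaces each nonzero value in the left and right registers by the bit of the vertex that it stands for, and copies everything else. If there is no solution, it outputs the true concepts. It makes no label error, and the flag is wrong with probability at least $1/2$. Finally, $\mathcal L_\lambda(p)=-H(p)\le0=\mathcal L_\lambda(r^*)$. $\blacksquare$

### A.5 Learning with dependent styles

**Proof of Theorem 13.** Let $\bar{\mathcal E}$ be the closure of $\mathcal E$ under $\Delta$. It is convex and complete. By (5), $\mathcal L_\lambda$ is uniformly continuous. Put $m_\lambda=\inf_{\mathcal E}\mathcal L_\lambda$. Evaluating the loss at a midpoint and using Pinsker's inequality gives
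$$
\Delta(p,p')^2\le\mathcal L_\lambda(p)+\mathcal L_\lambda(p')-2m_\lambda\qquad\text{for all }p,p'\in\bar{\mathcal E}.\tag{7}
$$
So minimising sequences are Cauchy, and $\mathcal L_\lambda$ has a unique minimiser $p_\lambda\in\bar{\mathcal E}$.

The numbers $m_\lambda$ are nondecreasing in $\lambda$. They are at most 0, the loss of the true extractor. For $\lambda'\ge\lambda$, (7) gives $\Delta(p_\lambda,p_{\lambda'})^2\le m_{\lambda'}-m_\lambda$. Hence $p_\lambda$ converges to some $r\in\bar{\mathcal E}$. Since $\lambda\,\mathrm{err}(p_\lambda)\le k\ln d$, we have $\mathrm{err}(r)=0$. Also $H(p_\lambda)\ge H(p')$ for every $p'\in\bar{\mathcal E}$ with zero error. So $r$ has maximum entropy among these predictors.

Let $P_0$ satisfy A3 and have the same null sets as $P$. The two laws have the same remappings and the same closure $\bar{\mathcal E}$. Proposition 4 for $P_0$ extends to this closure by continuity. Thus $r$ is supported inside the confusion sets.

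Conversely, suppose that some RS mixture $p'$ puts mass $\kappa>0$ outside the support of $r$. Then
$$
H((1-\theta)r+\theta p')\ge(1-\theta)H(r)+\kappa\theta\ln(1/\theta).
$$
For small $\theta>0$ this exceeds $H(r)$, a contradiction. So the support of $r$ is exactly the confusion set.

Finally, take any $\lambda$ so large that $\Delta(p_\lambda,r)\le\varepsilon/4$. The law $P_0$ has a density with respect to the product of its marginals, and hence so does $P$. By Theorem 7 and uniform continuity, for large $t$, each $p$ in the statement is within $\varepsilon/4$ of an ensemble $p'$ with $\mathcal L_\lambda(p')\le m_\lambda+\varepsilon^2/4$. By (7), $\Delta(p',p_\lambda)\le\varepsilon/2$. The triangle inequality gives $\Delta(p,r)\le\varepsilon$. $\blacksquare$
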